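# Convergence analysis of linear averaged preconditioning with greedy averaging rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging noisy Hessian samples is a simple way to build a preconditioner. With weights fixed in advance, the best known error after $t$ steps is $e^{-\Theta(t\log t)}$. The weight can instead be chosen greedily, to minimise the next function value. This paper shows that the greedy choice can be much better or much worse, depending on the dimension of the noise. We consider quadratics in $\mathbb R^n$ with exact gradients and elliptical Hessian noise. For generic two-dimensional noise, the error is at most $e^{-ct^2}$. For three-dimensional noise, convergence can be only linear, and it is only linear for affine-invariant isotropic noise whenever $n\ge4$. Multiplying the greedy weight by a factor of order $1/n$ restores the rate $e^{-ct^2}$, also locally for non-quadratic functions. The order $1/n$ is sharp.

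## 1 Introduction

We refer to [1, 2] for the history of stochastic preconditioning and concentrate on one scheme. To minimise $f$ given gradients $g_t$ and random positive-definite Hessian approximations $H_t$, Linear Averaged Preconditioning (LAP) iterates

$$P_t=P_{t-1}+\beta_t(H_t-P_{t-1}),\qquad x_{t+1}=x_t-\alpha_tP_t^{-1}g_t. \tag{1}$$

Pasechnyuk, Gasnikov and Takáč [1] motivate this averaging by greedy optimality, and their experiment takes $\beta_t\approx\arg\min_\beta f(x_{t+1})$. Their theorems do not use this rule. We ask whether it does what a preconditioner is meant to do: *does greedy averaging learn the Hessian?*

The closest earlier work concerns prescribed weights. Given exact function values and gradients, Na, Dereziński and Mahoney [2] prove the local rate $(C\sqrt{\log t/t})^t$ for uniform averaging, and identify the central limit theorem as the obstacle to improving it. Later work shortens the transition to this rate [3] and admits inexact gradients [4]. Rates $e^{-ct^2}$ are known for greedy and random quasi-Newton methods [5, 6], which use exact Hessian–vector products. Hypergradient descent learns a preconditioner from the next function value by moving the whole matrix, at rate $(C/t)^t$ [7]. In (1) only one scalar is free, and the oracle dictates the direction in matrix space.

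Greedy tuning of step sizes is known to be short-sighted under gradient noise [8], and Dai and Fletcher [9] observed that Barzilai–Borwein-type methods lose superlinear convergence as the dimension grows. Our analysis views greedy LAP as random pursuit [10] on matrices, with a degenerate objective that changes at every step. The passage from a linearised chain to the actual algorithm follows the approach of stochastic persistence theory [11, 12]. The mechanism behind Theorem 3 was suggested by the Derrida–Hilhorst singularity of random matrix products [13].

## 2 Theory

Let $n\ge2$ and $f(x)=\frac12\langle A(x-x^*),x-x^*\rangle$ with $A\succ0$. To isolate the averaging rule, we take exact gradients and $\alpha_t=1$. The oracle returns $H_t=A+D_t$, where the $D_t$ are independent copies of a random matrix $D$ in the space $\mathbb S^n$ of symmetric matrices.

We assume that the noise is *elliptical of dimension $k$*. This means that there are a $k$-dimensional subspace $\mathcal L\subseteq\mathbb S^n$, a Euclidean norm $|\cdot|$ on it, and a closed ball $\mathcal B\subset\mathcal L$ centred at zero, such that:

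- $D$ has a bounded density on $\mathcal L$ that depends only on $|D|$, vanishes outside $\mathcal B$, and is bounded away from zero near the origin;
- every matrix in $A+\mathcal B$ is positive-definite.

A centred Gaussian law with any covariance, truncated to a small enough level ellipsoid, is an example.

> **Algorithm 1. Greedy LAP**
>
> **Require:** $x_0$; $P_{-1}\in A+\mathcal B$, for example an oracle sample; damping $\theta\in(0,1]$.
>
> **For** $t=0,1,\dots$
> 1. Evaluate $g_t=\nabla f(x_t)$ and $H_t$, and put $P(\beta)=P_{t-1}+\beta(H_t-P_{t-1})$.
> 2. Let $\beta_t^*$ be the smallest minimiser of $f(x_t-P(\beta)^{-1}g_t)$ on $[0,1]$.
> 3. Set $P_t=P(\theta\beta_t^*)$ and $x_{t+1}=x_t-P_t^{-1}g_t$.

The undamped rule is $\theta=1$. We assume $(P_{-1}-A)(x_0-x^*)\ne0$, since otherwise $x_1=x^*$. We distinguish two behaviours. In both, $c>0$ is deterministic and independent of $x_0$ and $P_{-1}$.

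- The algorithm **learns the Hessian** if, almost surely, either it reaches $x^*$ in finitely many steps, or $\|P_t-A\|\le e^{-ct}$ and $\|x_t-x^*\|\le e^{-ct^2}$ for all large $t$.
- It is **at best linear** if, almost surely, $\|x_t-x^*\|\ge c^t$ for all large $t$.

Under the condition

$$\|A^{-1/2}DA^{-1/2}\|_{op}<\tfrac12\quad\text{for all }D\in\mathcal B, \tag{2}$$

any averaging rates give linear convergence, so in the second case the rate is exactly linear. For comparison, $\beta_t=1/(t+1)$ always gives $\|x_t-x^*\|\le e^{-(1/2-o(1))t\log t}$, by the law of the iterated logarithm.

We begin with two-dimensional noise. Let $Z$ be the set of vectors annihilated by some non-zero matrix of $\mathcal L$. Call $(\mathcal L,A)$ *regular* if:

- **(R1)** the binary form $\det|_{\mathcal L}$ is non-zero and its real roots are simple;
- **(R2)** $A^{-1}Dx\notin Z$ whenever $x\in Z$, $D\in\mathcal L$ and $Dx\ne0$.

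Almost every plane satisfies (R1). Then $Z$ consists of finitely many lines, each mapped by $\mathcal L$ onto a line, so almost every $A$ satisfies (R2).

**Theorem 1 (Greedy LAP, two-dimensional noise).** *If $k=2$, $\theta=1$ and $(\mathcal L,A)$ is regular, then Algorithm 1 learns the Hessian.*

Next, let the noise fill $\mathbb S^n$. Let $\chi\ge2$ be an upper bound on the condition numbers of the covariance matrices of $A^{-1/2}DA^{-1/2}u$, $u\ne0$. For the *affine-invariant isotropic* noise, $|D|=\|A^{-1/2}DA^{-1/2}\|_F$, one can take $\chi=2$. For $|D|=\|D\|_F$ one can take $\chi=2\kappa$, where $\kappa$ is the condition number of $A$.

**Theorem 2 (Damping threshold, full-dimensional noise).** *Let $n\ge3$ and $\mathcal L=\mathbb S^n$.*

*(a) If $\theta\le\dfrac{2}{\chi(n+1)}$, Algorithm 1 learns the Hessian.*

*(b) If $\theta\ge\dfrac{12\chi}{n+1}$, it is at best linear.*

*(c) For the affine-invariant isotropic noise, it is at best linear whenever $\theta\ge\dfrac5{n+1}$. In particular, this holds for the undamped rule for every $n\ge4$.*

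The next result shows that Theorem 1 fails already for $k=3$, on an open set of problems.

**Theorem 3 (Greedy LAP, three-dimensional noise).** *Let $n=2$, $\mathcal L=\mathbb S^2$, $|D|=\|D\|_F$ and $\theta=1$. There is an absolute constant $\kappa_0$ such that Algorithm 1 is at best linear whenever $\kappa\ge\kappa_0$.*

Finally, the damped rule does not need $f$ to be quadratic.

**Theorem 4 (Damped greedy LAP, non-quadratic function).** *Let $f$ have a Lipschitz Hessian near $x^*$, with $\nabla f(x^*)=0$ and $\nabla^2f(x^*)=A$. Let $H_t=\nabla^2f(x_t)+D_t$. Under (2) and the hypotheses of Theorem 2(a), Algorithm 1 learns the Hessian from every $x_0$ close enough to $x^*$.*

These results have a common explanation. The line search sees the error $E=P-A$ only through its action on one vector, and the rest of $E$ receives noise. In the extreme case it sees a single linear functional of $E$. Then it moves $E$ along a random line to a hyperplane, and the landing point has the law of a Brownian hitting point. The function $\log|E|$ is harmonic for $k=2$ and strictly subharmonic for $k\ge3$. Damping helps because the gain is linear in $\theta$, whereas the injected variance is quadratic.

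## 3 Practical example

Consider a quadratic in two variables with condition number $\kappa$, and the undamped rule. Let $D$ be uniform in a small Frobenius ball of *traceless* symmetric matrices. The rate can then be computed exactly: almost surely,

$$\lim_{t\to\infty}\frac{\log\|x_t-x^*\|}{t^2}=-\frac14\log\Big(1+\frac{2\sqrt\kappa}{1+\kappa}\Big). \tag{3}$$

Now let $D$ be uniform in a Frobenius ball of *all* symmetric matrices. For $\kappa\ge\kappa_0$, Theorem 3 says that the same rule is at best linear. This holds however small the ball is and however close $P_{-1}$ is to $A$. Greedy averaging thus eventually beats the running mean for the first oracle and eventually loses to it for the second.

## 4 Discussion

The results go beyond earlier analyses of Hessian averaging in two respects.

1. The central limit barrier of [2] is a feature of prescribed weights. With the same kinds of information, adapting one scalar per step turns $e^{-\Theta(t\log t)}$ into $e^{-\Omega(t^2)}$ (Theorems 1, 2(a) and 4).
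2. One-step optimality, the motivation given in [1], can destroy superlinear convergence. For fixed $\chi$, Theorem 2 determines the necessary damping up to a constant factor.

Our noise model is narrower than that of [2], the rates are asymptotic, and the search in $\beta$ is exact. Gradient noise, which is present in the experiment of [1], is not covered. The undamped rule with affine-invariant isotropic noise remains open for $n=2,3$, as does the exact constant in the damping threshold.

## A Proofs

The algorithm is affine-invariant. We therefore take $A=I$ and $x^*=0$, carrying $\mathcal L$ and its norm along. Lemmas 1–4 cover both the *planar case* (the hypotheses of Theorem 1) and the *full case* ($\mathcal L=\mathbb S^n$, $n\ge2$). Constants $c,C>0$ do not depend on the state.

The state is $z_t=(E_t,u_t)=(P_{t-1}-I,\ x_t/\|x_t\|)$. We write $\hat z=(E/|E|,u)$, and primes denote the next state. Put

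$$v=Eu,\qquad w=Du,\qquad M(E)=(I+E)^{-1}E,\qquad q=\|M(E)u\|,\qquad r=\|M(E')u\|.$$

Then $\beta^*$ minimises $\|M((1-\beta)E+\beta D)u\|$, and $x_{t+1}=M(E')x_t$. So $r$ is the contraction factor of the step, and $q$ is comparable to $\|v\|$. If $r=0$, the algorithm has terminated, and we continue the chain artificially with a unit vector $u'$ maximising $\|E'u'\|$. With this convention $v\ne0$ at all times, almost surely.

**Lemma 1 (One-step bounds).**

*(i) $\beta^*\|w\|\le C\|v\|$ and $(1-\beta^*)\|v\|\le C\|w\|$.*

*(ii) $\mathbb E\,(|E'|/|E|)^{\pm1/2}\le C$.*

*(iii) $q'\ge r$, and in the full case $\mathbb E\,(q/r)^{1/2}\le C$.*

*Proof.* The objective of the search is comparable to $\|(1-\beta)v+\beta w\|$. Comparing $\beta^*$ with $0$ and $1$ gives $\|(1-\beta^*)v+\beta^*w\|\le C\min(\|v\|,\|w\|)$, and (i) follows.

For vectors $a,b$ in a bounded set,

$$\|(1-\beta)a+\beta b\|\ge\tfrac12\min(\|a\|,\|b\|)\sin\angle(a,b)\ge c\|a\|\operatorname{dist}(b,\mathbb Ra).$$

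Together with (i), this gives

$$c\operatorname{dist}(D,\mathbb RE)\le\frac{|E'|}{|E|}\le1+\frac C{\|w\|},\qquad \frac rq\ge c\operatorname{dist}(w,\mathbb Rv).$$

Each of $\operatorname{dist}(D,\mathbb RE)$, $\|w\|$ and, in the full case, $\operatorname{dist}(w,\mathbb Rv)$ dominates $|\ell(D)|$ for a linear functional $\ell$ of norm at least $c$. For $\|w\|$ this holds because $\mathcal L$ contains an invertible matrix. The density and its support are bounded, so $\mathbb E|\ell(D)|^{-1/2}\le C$. Finally, $q'\ge r$ follows from $\|M^2u\|\ge\|Mu\|^2$ for symmetric $M$. ∎

**Lemma 2 (Limit of the line search).** *Suppose that states $z^j$ satisfy $E^j\to E^\infty$, $u^j\to u$, $v^j\to0$ and $v^j/\|v^j\|\to y$. Let $K=(I+E^\infty)^{-2}$. Using the same sample $D$ for all $j$, almost surely*

$$\frac{\beta^{*j}}{\|v^j\|}\to\Big(-\frac{\langle Ky,w\rangle}{\langle Kw,w\rangle}\Big)_+.$$

*Proof.* The ratios are bounded by Lemma 1(i). At $\beta=s\|v^j\|$, the objective divided by $\|v^j\|$ converges to $\|K^{1/2}(y+sw)\|$, locally uniformly in $s\ge0$. This limit has the stated unique minimiser. ∎

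On the compact set $\bar{\mathcal S}=\{|E|=1,\|u\|=1\}$ define

$$b=-\frac{\langle Eu,Du\rangle}{\|Du\|^2},\qquad \Psi(E,u)=\mathbb E\log|E+\theta b_+D|=\tfrac12\,\mathbb E\log|E+\theta bD|. \tag{4}$$

The last equality uses the symmetry $D\mapsto-D$. Only the direction of $D$ matters in (4), so there we may take $D$ standard Gaussian in $(\mathcal L,|\cdot|)$.

If $|E^j|\to0$ and $\hat z^j\to(E,u)$, then $(E^j)'/|E^j|\to E+\theta b_+D$ almost surely. This follows from Lemma 2 when $Eu\ne0$, and from Lemma 1(i) otherwise. Lemma 1(ii) supplies uniform integrability. Hence $\Psi$ is continuous and

$$\mathbb E_z\log(|E'|/|E|)=\Psi(\hat z)+o(1)\quad\text{uniformly as }|E|\to0. \tag{5}$$

Let $\mathcal S=\{(E,u)\in\bar{\mathcal S}:Eu\ne0\}$. In the full case, the *limit chain* on $\mathcal S$ sets $E'=E+\theta b_+D$ and $u'=E'u/\|E'u\|$, and then normalises $E'$. At each state this map is almost surely continuous, so the chain is Feller.

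**Lemma 3 (Leaving the kernel).** *There is $\delta>0$ such that, if $\|v\|<\delta|E|$, then with probability at least $1/4$*

$$|E'-E|\le\theta|E|/8\quad\text{and}\quad\|v'\|\ge\delta|E'|.$$

*Proof.* Otherwise take counterexamples $z^j$ for $\delta=1/j$. Pass to a subsequence as in Lemma 2 with $E^j/|E^j|\to B$, so that $Bu=0$. By Lemma 1(i), almost surely $\beta^{*j}\to0$ and $(E^j)'/|E^j|\to B$. It remains to keep $(u^j)'$ away from $\ker B$ on events of probability at least $1/2$.

*Full case.* On the event $s:=-\langle Ky,w\rangle/\langle Kw,w\rangle>0$, which has probability $1/2$, the vector $(u^j)'$ converges to the direction of $(I+E^\infty)^{-1}(y+\theta sw)$. For any non-zero functional $\ell$, the polynomial

$$w\mapsto\ell(y)\langle Kw,w\rangle-\theta\langle Ky,w\rangle\ell(w)$$

is non-zero. Indeed, if $\ell(y)\ne0$, evaluate it on $\ker\ell$; otherwise it is a product of non-zero linear forms. Since $w$ has a density, the limit direction almost surely avoids $\ker B$.

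*Planar case.* By (R1) and Jacobi's formula for the derivative of the determinant, $\ker B=\mathbb Ru$ and $\langle u,Du\rangle\ne0$ almost surely. With $P=P(\beta)$, the derivative of $\frac12\|u-P^{-1}u\|^2$ in $\beta$ is

$$\langle u-P^{-1}u,\ P^{-1}(D-E)P^{-1}u\rangle.$$

At $\beta=0$ this is a linear function of $D$ minus the positive number $\langle M(E)u,P^{-1}M(E)u\rangle$. By symmetry, $\beta^{*j}>0$ with probability at least $1/2$.

For almost every $D$ and all large $j$ with $\beta^{*j}>0$, the minimiser is interior, so the derivative vanishes there. If the step terminates, the conclusion holds by our convention. Along the remaining $j$, using $E^\infty u=0$, every limit point $u'$ of $(u^j)'$ satisfies $\langle u',(I+E^\infty)^{-1}Du\rangle=0$. Since $\langle u,Du\rangle\neq0$, this excludes $u'=\pm u$. ∎

Call a state *transversal* if $\|v\|\ge\delta|E|$.

**Lemma 4 (Attraction).** *Suppose that $\Psi\le0$, and that $\Psi(E,u)+\Psi(E,Eu/\|Eu\|)<0$ on $\mathcal S$. Then Algorithm 1 learns the Hessian.*

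*Proof. Local contraction.* Let transversal states satisfy $|E^j|\to0$ and $\hat z^j\to(E,u)$. The event $b<0$ has probability $1/2$, and on it the normalised next state tends to $(E,Eu/\|Eu\|)$. By compactness, $\Psi(\hat z)+\mathbb E\Psi(\hat z')\le-c$ for all transversal states with $|E|$ small. By Lemma 3, $\mathbb E\sum_{i=0}^2\Psi(\hat z_i)\le-c/4$ for all states with $|E_0|$ small.

Put $W=\log(|E_3|/|E_0|)$. By (5) and Lemma 1(ii), there is $\eta>0$ such that $\mathbb EW\le-c/8$ when $|E_0|\le\eta$. Also $\mathbb Ee^{|W|/2}\le C$, so $\mathbb Ee^{pW}\le1+p\,\mathbb EW+Cp^2$ for $0<p\le1/4$. Thus, for a small $p$ and some $\gamma<1$,

$$\mathbb E|E_3|^p\le\gamma|E_0|^p\quad\text{whenever }|E_0|\le\eta. \tag{6}$$

Stop $\gamma^{-i}|E_{3i}|^p$ when $|E_{3i}|>\eta$. This gives a non-negative supermartingale. If $|E_0|\le\eta':=2^{-1/p}\eta$, then with probability at least $1/2$ it is never stopped and stays bounded. By Lemma 1(ii) and Borel–Cantelli, the increments of $\log|E_t|$ are $O(\log t)$. From such states, the event

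$$\Omega=\Big\{\limsup_t\ t^{-1}\log|E_t|\le\frac{\log\gamma}{3p}\Big\}$$

therefore has probability at least $1/2$.

*Reaching the neighbourhood.* At a transversal state with $|E|\ge\eta'$, the event $|D|\le c|E|$ has probability bounded below. For small $c$ it forces $\beta^*\ge1/2$ by Lemma 1(i), and hence $|E'|\le(1-\theta/4)|E|$. At a non-transversal state, apply Lemma 3 first. In at most two steps, $|E|$ shrinks by the factor $1-\theta/8$ with probability bounded below.

Repeating this a bounded number of times shows that $\mathbb P_z(\Omega)\ge c$ for every state $z$. Lévy's zero–one law gives $\mathbb P_z(\Omega)=1$. The bound $\|x_{t+1}\|\le C|E_{t+1}|\,\|x_t\|$ finishes the proof. ∎

**Lemma 5 (Repulsion).** *In the full case, suppose that $\int\Psi\,d\pi>0$ for every invariant probability $\pi$ of the limit chain. Then Algorithm 1 is at best linear.*

*Proof. The limit chain.* Here let $q=\|Eu\|$, computed without normalising $E$, and let $h(z)=\mathbb E_z\log(q'/q)$. Lemmas 1(ii), 1(iii) and 3 pass to this chain by Fatou's lemma. Hence $h$ is lower semicontinuous, bounded below, and tends to $+\infty$ as $Eu\to0$.

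We claim that for some $T$,

$$\mathbb E_z\log(q_T/q_0)>2\quad\text{for all }z\in\mathcal S. \tag{7}$$

Otherwise, for every $T$ there is a starting point whose occupation measure $\pi_T$ over $T$ steps has $\int h\,d\pi_T\le2/T$. These measures are tight in $\mathcal S$. A limit point $\pi$ is invariant by the Feller property, and $\int h\,d\pi\le0$. With $\psi=\log\|Eu\|$ on $\mathcal S$,

$$\log(q'/q)=\log|E'|+\psi(\hat z')-\psi(z).$$

Under $\pi$ both logarithms are integrable, so $\psi(\hat z')-\psi(z)$ is integrable too. Its mean is zero, by truncation of $\psi$ and dominated convergence. Thus $\int\Psi\,d\pi\le0$, a contradiction.

*The algorithm.* Put $W=\log(q_T/q_0)$. We claim that for some $L$ and $\eta$, $\mathbb E\min(L,W)\ge1$ whenever $q_0\le\eta$. Otherwise take counterexamples with $L=j$ and $\eta=1/j$. Along a subsequence, one of two cases occurs.

- If $q^j/|E^j|\to0$, Lemma 3 makes the first increment of $\log q$ arbitrarily large with probability at least $1/4$. The negative parts of all increments have bounded means by Lemma 1(iii). The expectations therefore tend to infinity.
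- Otherwise $|E^j|\to0$ and $\hat z^j\to z\in\mathcal S$. By Lemma 2, $W$ converges almost surely to its value for the limit chain. Its negative part is uniformly integrable, so (7) bounds the lower limit of the expectations below by $2$.

Both cases are contradictions. Expanding $e^{-p\min(L,W)}$ as in the proof of (6), and using Lemma 1(iii) when $q_0>\eta$, gives $p>0$ and $\gamma<1$ with

$$\mathbb E_z\,q_T^{-p}\le\gamma q_0^{-p}+C\quad\text{for all states }z.$$

Therefore $V_t=q_t^{-p/2}$ is bounded in $L^2$, and $\mathbb E[V_{t+T}\mid z_t]\le\sqrt\gamma\,V_t+C$. The martingale strong law, applied on each residue class modulo $T$, gives $\limsup_N N^{-1}\sum_{t<N}V_t\le C$ almost surely. By Lemma 1(iii), the same law bounds the averages of $\log_+(q_t/r_t)$. Hence $\limsup_N N^{-1}\sum_{t<N}\log(1/r_t)\le C$. ∎

**Lemma 6 (Gaussian comparison).** *Let $\zeta\in\mathbb R^n$ and $\xi\in\mathbb R^m$ be independent standard Gaussian vectors, with $m\ge n$. For $y\in\mathbb R^m$ and $a,\ell\in\mathbb R$,*

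$$\mathbb E\log\Big(a^2+\Big|y+\ell\frac{\xi}{|\zeta|}\Big|^2\Big)\ge\log\Big(a^2+|y|^2+\frac mn\ell^2\Big).$$

*Proof.* Multiply the argument on the left by $|\zeta|^2$, and regard $\zeta$ as a vector of $\mathbb R^m$. By rotation invariance of $\xi$, the product has the law of $a^2|\zeta|^2+\big||y|\zeta+\ell\xi\big|^2$.

This is a quadratic form $\sum_j\mu_jN_j^2$ in independent standard normal variables. Its trace is $S=n(a^2+|y|^2)+m\ell^2$, and $0\le\mu_j\le a^2+|y|^2+\ell^2\le S/n$. The concave function $\mu\mapsto\mathbb E\log\sum_j\mu_jN_j^2$ attains its minimum over this polytope at a vertex. A vertex has $n$ entries $S/n$ and the others zero, so the minimum is $\log(S/n)+\mathbb E\log|\zeta|^2$. ∎

We also use two classical integrals. For a uniform angle $\varphi$, a standard Cauchy variable $\mathcal C$, and $a,d\ge0$,

$$\mathbb E\log(a^2\cos^2\varphi+d^2\sin^2\varphi)=2\log\frac{a+d}2,\qquad \mathbb E\log|a+d\,\mathcal C|=\tfrac12\log(a^2+d^2). \tag{8}$$

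Below, $G$ is the self-adjoint operator on $(\mathcal L,|\cdot|)$ defined by $\langle GD,D\rangle=\|Du\|^2$. Its non-zero eigenvalues are proportional to those of the covariance of $Du$.

### Proof of Theorem 1 and of (3) via an exact drift formula

Let $g_1,g_2$ be the eigenvalues of $G$, and take $D$ uniform on the unit circle of $\mathcal L$. The point $\tilde E=E+bD$ is orthogonal to $GD$. The pairs $(\tilde E,D)$ and $(E,D)$ span parallelograms of equal area. Hence

$$|\tilde E|=|\sin\angle(E,D)|\,\frac{|GD|}{\langle GD,D\rangle}.$$

Applying (8) to the three factors gives

$$2\Psi=-\log2+\log\frac{g_1+g_2}2-2\log\frac{\sqrt{g_1}+\sqrt{g_2}}2=-\log\Big(1+\frac{2\sqrt{g_1g_2}}{g_1+g_2}\Big).$$

So $\Psi\le0$, with equality only when $u\in Z$. By (R2), $u$ and a non-zero $Eu$ cannot both lie in $Z$. Lemma 4 proves the theorem.

In the example, $\mathcal L$ has no non-zero singular matrix, so it is regular, and termination has probability zero. In the original coordinates $Dx$ is isotropic for every $x$. Thus $g_1/g_2=\kappa$ and $\Psi$ is constant. Since $E_t\to0$, formula (5) and the martingale strong law give $t^{-1}\log|E_t|\to\Psi$. Here $r_t$ is comparable to $|E_{t+1}|$, and summing $\log r_t$ yields (3). ∎

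### Proof of Theorem 2 via splitting the noise

The operator $G$ has rank $n$, and its kernel has dimension $m=n(n-1)/2\ge n$. For $(E,u)\in\mathcal S$, split $E=\tau e+y$ and $D=\zeta+\xi$ along the range and the kernel, with $|e|=1$ and $0<\tau\le1$. Put

$$\omega=\zeta/|\zeta|,\qquad Q=\langle G\omega,\omega\rangle,\qquad \lambda=-\langle Ge,\omega\rangle/Q,\qquad \nu=\langle e,\omega\rangle.$$

Then $\omega$, $|\zeta|$ and $\xi$ are independent, and

$$E+\theta bD=\tau(e+\theta\lambda\omega)+\big(y+\theta\tau\lambda\,\xi/|\zeta|\big).$$

**(a)** We have $\mathbb E|\zeta|^{-2}=1/(n-2)$, and $1+m/(n-2)\le n+1$ for $n\ge3$. In an eigenbasis of $G$, cross terms vanish by symmetry, so

$$\begin{aligned}\mathbb E|E+\theta bD|^2-1&\le\tau^2\theta\,\mathbb E\big[2\lambda\nu+\theta(n+1)\lambda^2\big]\\&=\tau^2\theta\sum_ig_ie_i^2\,\mathbb E\Big[\frac{\omega_i^2}Q\Big(\theta(n+1)\frac{g_i}Q-2\Big)\Big].\end{aligned}$$

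This is negative, because $g_i/Q<\chi$ almost surely. Jensen's inequality gives $\Psi<0$ on $\mathcal S$, and Lemma 4 applies.

**Reduction for (b) and (c).** Let $1<\mu\le\theta(n+1)/2$, and put $U=2\lambda\nu+\mu\lambda^2\ge-1/\mu$. Lemma 6, applied conditionally on $\omega$, and concavity of the logarithm give

$$2\Psi\ge\mathbb E\log(1+\tau^2\theta U)\ge\tau^2\theta\,\mathbb E\log(1+U).$$

By Lemma 5, it suffices to show that $\mathbb E\log(1+U)>0$.

**(b)** Take $\mu=6\chi$, and put $S=\mu\lambda^2$ and $\phi=S/(1+S)$. Then $1+U=(1+S)(1+Y)$, where $Y=2\lambda\nu/(1+S)$ satisfies $|Y|\le1/2$ and $|Y|\le2|\nu|\sqrt{\phi/\mu}$. Use $\log(1+S)\ge\phi$, $\log(1+Y)\ge-2|Y|$ and $\mathbb E\nu^2=1/n$ to get

$$\mathbb E\log(1+U)\ge\mathbb E\phi-4\sqrt{\mathbb E\phi/(\mu n)}.$$

The variable $S$ stochastically dominates $a\omega_1^2$, where $a=\mu/\chi^2=36/\mu\le3$. Also $n\ge23$, since $\theta\le1$. By Cauchy–Schwarz,

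$$\mathbb E\phi\ge\frac{a(\mathbb E\omega_1^2)^2}{\mathbb E\omega_1^2+a\,\mathbb E\omega_1^4}=\frac{a/n}{1+3a/(n+2)}\ge\frac{18}{\mu n}>\frac{16}{\mu n},$$

which gives the required sign.

**(c)** Here $n\ge4$, and we take $\mu=5/2$. On its range, $G$ is proportional to $\operatorname{diag}(2,1,\dots,1)$, and we may assume $e=(e_1,e_2,0,\dots,0)$. Put $s=\omega_1^2$, $X=e_1\omega_1$ and $Y=e_2\omega_2$. Then $\nu=X+Y$ and $\lambda=-(2X+Y)/(1+s)$, so

$$U=a_1X^2+a_2Y^2+a_3XY,\qquad (a_1,a_2,a_3)=\frac{(6-4s,\ \frac12-2s,\ 4-6s)}{(1+s)^2}.$$

The product of the values of $1+U$ at $\pm\omega_1$ is

$$(1+a_2Y^2)^2+X^2\big[2a_1+a_1^2X^2-(a_3^2-2a_1a_2)Y^2\big].$$

The bracket is positive, because $Y^2\le1-s$ and

$$(a_3^2-2a_1a_2)(1-s)=\frac{(10-20s+20s^2)(1-s)}{(1+s)^4}<\frac{12-8s}{(1+s)^2}=2a_1.$$

Thus $\mathbb E\log(1+U)\ge\mathbb E\log(1+a_2Y^2)$, strictly if $e_1\ne0$. Next, $1+a_2=(3+2s^2)/(2(1+s)^2)$, and concavity gives

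$$\log(1+a_2Y^2)\ge Y^2\log(1+a_2)\ge Y^2\big(\log\tfrac32-2s\big).$$

The mean of the right side is $\frac{e_2^2}n\big(\log\frac32-\frac2{n+2}\big)$. It is non-negative, and positive if $e_2\ne0$. ∎

### Proof of Theorem 3 via a balanced random walk

Return to the original coordinates. After rotating and scaling, $K:=A^{-1}=\operatorname{diag}(1,\varepsilon)$ with $\varepsilon=1/\kappa$. A state of the limit chain is $(E,x)$ with $\|E\|_F=\|x\|=1$. Put $v=Ex$ and $w=Dx$, with $D$ standard Gaussian. Subscripts now denote coordinates.

With probability $1/2$ the step leaves $E$ unchanged. Otherwise it is *active*:

$$\tilde E=E+bD,\qquad b=-\frac{\langle Kv,w\rangle}{\langle Kw,w\rangle},\qquad x'\parallel K\tilde Ex,\quad\text{so that }x'\perp w.$$

Suppose that $\pi$ is invariant and $\int\Psi\,d\pi\le0$. By Lemma 5, it suffices to reach a contradiction for small $\varepsilon$. Constants below are absolute unless they are indexed by $N$ or $L$.

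Let $B=\frac12(\mathbf e_1x^\top+x\mathbf e_1^\top)$, so that $\langle E,B\rangle=v_1$ and $2^{-1/2}\le|B|\le1$. Define

$$\rho(E)=(E_{11}^2+2E_{12}^2)^{1/2},\qquad d=|v_1|/|B|\le\rho.$$

**Step 1: $d$ is small on average.** Let $E^0=E-(v_1/w_1)D$ and $R=(|D|/|w_1|)^3$. Then $\mathbb ER^{1/4}\le C$. From

$$b+\frac{v_1}{w_1}=\frac{\varepsilon w_2(v_1w_2-v_2w_1)}{w_1(w_1^2+\varepsilon w_2^2)}$$

we obtain

$$|\tilde E-E^0|\le\varepsilon R,\qquad|\tilde E-E|\le(d+\varepsilon)R. \tag{9}$$

The point $E^0$ lies in the plane $B^\perp$. Its coordinate along the direction at angle $\varphi$ to the projection of $E$ has the law of $\sqrt{1-d^2}\cos\varphi+d\,\mathcal C$. Averaging the logarithm of its modulus over $\varphi$ and $\mathcal C$ with (8) gives $\mathbb E\log|E^0|=\log(1+d)$.

Both $|\tilde E|$ and $|E^0|$ are at least $s=\sin\angle(E,D)$. Their logarithms therefore differ by at most $8(\varepsilon R/s)^{1/8}$, whose mean is at most $C\varepsilon^{1/8}$ by Cauchy–Schwarz. So $2\Psi\ge\log(1+d)-C\varepsilon^{1/8}$. Hence $\int d\,d\pi\le C\varepsilon^{1/8}$, and by Jensen's inequality

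$$\int(d+\varepsilon)^{1/4}\,d\pi\le C\varepsilon^{1/32}. \tag{10}$$

**Step 2: $\rho$ is often much larger than $\varepsilon$.** For every $N\ge1$, we claim that with probability at least $c_N$ the step is active and

$$|(\tilde Ex')_1|\ge c\big(\rho+N|x_2|\,\|Kv\|\big),\qquad|\tilde E-E|\le CN\|Kv\|,\qquad|x_2'|\ge c. \tag{11}$$

Since $x'\perp w$, we have $|x_2'|=|w_1|/\|w\|$ and

$$\|w\|\,|(\tilde Ex')_1|=|\det(E\mathbf e_1,w)+b\,x_2\det D|.$$

With probability at least $1/2$, $\|w\|\le C$ and each of the functionals $w_1$, $\langle x,w\rangle$, $\langle Kv,w\rangle$, $\det(E\mathbf e_1,w)$ has modulus at least $c$ times its norm. Then $|b|$ is comparable to $\|Kv\|$. Given $w$, we have $\det D=\langle x,w\rangle\xi-\langle x^\perp,w\rangle^2$ with an independent standard normal $\xi$. With probability at least $c_N$, this determinant has a prescribed sign and modulus in $[N,2N]$, and then $|D|\le CN$. Choosing the sign that avoids cancellation proves (11).

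Let $L\ge1$ be a constant to be chosen, and let $\Delta=L\varepsilon$. Define

$$\mathcal R=\{\rho>\Delta\},\qquad\mathcal G=\{d\ge c_1\max(\rho,\Delta)\}.$$

Note that $\|Kv\|\le\rho+\varepsilon$. Starting in $\mathcal R$, the event (11) with $N=1$ gives $|\tilde E|\le C$, $\rho(\tilde E)\le C\rho$ and $|(\tilde Ex')_1|\ge c\rho$. The next state then lies in $\mathcal G$, for a small absolute $c_1$.

Now start with $\rho\le\Delta$ and $|x_2|\ge c$, where $\varepsilon$ is small in terms of $L$. Then $|v_2|\ge c/2$, so $c\varepsilon/2\le\|Kv\|\le(L+1)\varepsilon$. The event (11), with $N$ a large multiple of $L$, gives $|\tilde E|\le2$ and leads into $\mathcal R$. Also $\pi(|x_2|\ge c)\ge c$ by (11). Invariance of $\pi$ now yields

$$\pi(\mathcal G)\ge c\,\pi(\mathcal R)\ge c_L>0. \tag{12}$$

**Step 3: a test function.** Let $p=1/64$ and $F(E)=\max(\rho(E),\Delta)^p$, where $\Delta\le1$. For an active step put

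$$J=\mathbb EF(\tilde E/|\tilde E|)-F(E).$$

Invariance gives $\int J\,d\pi=0$. Outside $\mathcal R$ we have $J\ge0$, since $F$ is minimal there.

The variable $\rho(E^0)$ has the law of $|a+d\,\mathcal C|$ with $a^2+d^2=\rho^2$. By (8) and Jensen's inequality, $\mathbb EF(E^0)\ge F(E)$, strictly when $d>0$. Both sides are continuous and homogeneous in $(a,d,\Delta)$. By compactness, the difference is at least $c\Delta^p$ on $\mathcal G$.

The inequality $(1+y)^p-1\le y^{1/4}$ for $y\ge0$, together with (9), gives

$$|F(\tilde E)-F(E^0)|\le\Delta^p(R/L)^{1/4},$$

$$F(\tilde E)-F(\tilde E/|\tilde E|)\le(|\tilde E|^p-1)_+\le((d+\varepsilon)R)^{1/4}.$$

Integrating over $\mathcal G\cup\mathcal R$ and using (10), we get

$$0\ge\Delta^p\big[c\,\pi(\mathcal G)-CL^{-1/4}\pi(\mathcal G\cup\mathcal R)\big]-C\varepsilon^{1/32}.$$

Fix a large absolute $L$. By (12), $c_L\varepsilon^{1/64}\le C\varepsilon^{1/32}$, which is false for small $\varepsilon$. ∎

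### Proof of Theorem 4 via perturbation

Again take $A=I$ and $x^*=0$, and include $x$ in the state. Write $\nabla f(x)=(I+R)x$ and $\nabla^2f(x)=I+\bar R$, where $|R|,|\bar R|\le C\|x\|$. The trial points of the search are

$$\|x\|\,P(\beta)^{-1}\big((1-\beta)\tilde v+\beta\tilde w\big),\qquad\tilde v=v-Ru,\quad\tilde w=w+(\bar R-R)u.$$

By (2) and induction, if $x_0$ is small then $E_t$ stays in a small convex neighbourhood of $\mathcal B$, and all trial points have norm at most $\varrho\|x_t\|$ for a fixed $\varrho<1$.

At a trial point $y$ we have $f(y)-f(0)=\frac12\|y\|^2(1+O(\|x\|))$. So Lemma 1(i) holds with $\tilde v,\tilde w$ in place of $v,w$, and so does Lemma 2 along sequences with $x^j\to0$. The proof of Lemma 1 gives

$$c|E|\operatorname{dist}(D+\bar R,\mathbb RE)\le|E'|\le(|E|+\|x\|)(1+C/\|\tilde w\|). \tag{13}$$

The moment bound $\mathbb E|\ell(D)|^{-1/2}\le C$ is unaffected by shifting $D$.

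Along a sequence with $\|x^j\|/|E^j|\to0$, we have $(\tilde v^j-v^j)/|E^j|\to0$ and $\tilde w^j-w^j\to0$. By (13), the ratio $\|x\|/|E|$ also tends to zero in probability at each of the next three steps. All limits used in Lemma 3, (5) and Lemma 4 are therefore unchanged. If $\tilde v=0$, the step terminates and our convention applies. The same compactness arguments give $\delta'>0$ such that (6) and the two-step shrinking in Lemma 4 hold whenever $\|x\|\le\delta'|E|$.

For all other states, (13) gives $\mathbb E|E_3|^p\le C\|x_0\|^p$. Put $V=|E|^p+C'\|x\|^p$ with $C'$ large. Since $\|x_3\|\le\varrho^3\|x_0\|$, there is $\gamma'<1$ such that $\mathbb EV_3\le\gamma'V_0$ whenever $V_0\le\eta^p$.

Any prescribed small level of $V$ is reached with probability bounded below: first wait a fixed number of steps for $\|x\|$ to become small, and then use the two-step shrinking. The stopping argument and zero–one law of Lemma 4 now show that $V_t$ decays geometrically almost surely. Finally, $\|x_{t+1}\|\le C(|E_{t+1}|+\|x_t\|)\|x_t\|$ gives the rate $e^{-ct^2}$. ∎
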